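\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{bm}
\newcommand{\M}{\mathbf{M}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1.} \emph{#2}\medskip}
\newcommand{\prf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{One autocorrelation function determines the reduced cell-type connectivity of a random tanh network in stationary mean-field theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove uniqueness in the inverse problem for the stationary mean-field equations of random tanh networks with finitely many cell-types. We assume that the weights have mean zero, that their variance matrix $\M$ is irreducible, and that white noise drives either all cell-types or none. In any non-constant stationary state, the autocorrelation of a single cell-type determines the number of cell-types, every entry of $\M$, and all time constants and noise amplitudes. The only ambiguities are relabeling and the merging of cell-types whose autocorrelations coincide. No assumption of genericity, symmetry or low rank is needed. The proof shows that distinct firing-rate autocorrelations are always linearly independent. It follows that, without noise and with equal time constants, the number of autocorrelation modes is the rank of the merged matrix, and not the number of unstable eigenvalues of $\M$. We also show that a noiseless state with decaying autocorrelations exists exactly when the Perron eigenvalue of $\M$ exceeds one.
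\end{abstract}

\maketitle

How much of the wiring of a circuit is visible in its spontaneous activity? Aljadeff, Stern and Sharpee \cite{ASS} extended the mean-field theory of chaotic random networks \cite{SCS} to $D$ cell-types. The structure of their network enters through a $D\times D$ matrix $\M$ of synaptic variances. They argued that the $D$ autocorrelation functions are combinations of $D^\star$ modes, where $D^\star$ counts the eigenvalues of $\M$ with real part above $1$. This picture, developed further in \cite{ARVS}, suggests that autocorrelations retain only a few leading features of $\M$.

We show that they retain essentially all of it, and that one of them is enough. Consider any non-constant stationary solution of the mean-field equations for tanh neurons, with $\M$ irreducible and with noise in all cell-types or in none. Merge the cell-types that have identical autocorrelations. Then the autocorrelation of any one cell-type determines the whole merged network, including the number of unobserved cell-types and the couplings among them. If the row sums of $\M$ are distinct, nothing is merged. The same analysis gives the exact number of autocorrelation modes in the model of \cite{ASS}, which can be larger or smaller than $D^\star$.

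The closest earlier work is by van Meegen, K\"uhn and Helias \cite{vMKH}. They infer $\M$ by linear regression when the spectra of \emph{all} populations are recorded, and they observe that the regression degenerates when the spectra coincide. For tanh neurons we prove that coincidence is the only exact linear dependence among the firing-rate spectra, and that all but one population can be left unrecorded. For deterministic tanh networks it is known that the input-output map determines the weights, under suitable nondegeneracy conditions \cite{AS,Fef,VB}. From that literature we borrow the use of the poles of tanh \cite{Fef,VB}, and the device of treating two competing networks as one \cite{VB}. Here, however, there is no input to vary. The data are a single coordinate of a single solution of a nonlinear differential equation.

\paragraph*{The stationary state.}
Let neuron $i$ have cell-type $c_i\in\{1,\dots,D\}$, and let $\alpha_d>0$ be the fraction of neurons of type $d$. With $\phi=\tanh$, the dynamics are
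\[
\theta_{c_i}\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+\sigma_{c_i}\xi_i .
\]
The $J_{ij}$ are independent centered Gaussians of variance $g^2_{c_ic_j}/N$, the $\xi_i$ are independent white noises, and $\theta_c>0$. Put $M_{cd}=\alpha_dg_{cd}^2$. By a \emph{network} we mean a triple $(\M,\theta,\sigma)$ with $\M$ nonnegative, nonzero and irreducible, which is either \emph{noisy} (all $\sigma_c>0$) or \emph{noiseless} (all $\sigma_c=0$). The Perron eigenvalue of $\M$ is $\Lambda_1$. The model of \cite{ASS} is the noiseless one with all $\theta_c=1$.

For centered jointly Gaussian $X_1,X_2$ with variances $q$ and covariance $u$, let $F(u;q)=\langle\phi(X_1)\phi(X_2)\rangle$. Let $\Delta_c(\tau)$ and $C_c(\tau)$ be the autocorrelations of the activation and of the firing rate of type $c$. The stationary mean-field equations \cite{ASS,vMKH} are
\begin{equation}
\Delta_c=G_c*\sum_dM_{cd}C_d+\sigma_c^2G_c,\qquad C_d(\tau)=F(\Delta_d(\tau);q_d),\qquad q_d=\Delta_d(0),
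\label{eq:mf}
\end{equation}
where $G_c(\tau)=e^{-|\tau|/\theta_c}/(2\theta_c)$. Rigorous treatments of multi-population mean-field theory are given in \cite{FTC,CT}. All our results are statements about Eq.~(\ref{eq:mf}).

A \emph{state} is a solution whose components are continuous, even and positive-definite. With $\Th=\mathrm{diag}(\theta_c^2)$, it satisfies, for $\tau\ge0$,
\begin{equation}
\Th\De''=\De-\M\C,\qquad \Delta_c'(0^+)=-\sigma_c^2/(2\theta_c^2).
\label{eq:ode}
\end{equation}
We apply $F$ to vectors componentwise, using $q_d$ in component $d$. We write $F'$ for $\partial_uF$, and $F'(\De)$ for the corresponding diagonal matrix.

Two standard facts about $F$ will be used. First, Gaussian integration by parts gives $\partial_u^nF=\langle\phi^{(n)}(X_1)\phi^{(n)}(X_2)\rangle$. Thus $0<F'\le1$, and $F$ and $F'$ are continuous on $\{|u|\le q\}$, with $F'(0;0)=1$. Second, the Hermite expansion writes $F$ as a nonlinear odd power series in $u$ with nonnegative coefficients. Thus $uF'>F$ for $0<u\le q$.

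We call a state \emph{fluctuating} if $\De$ is not constant. Then no component is constant. Indeed, suppose $\Delta_c$ is constant. Then $(\M\C)_c$ is constant, and since $C_d(\tau)\le C_d(0)$, so are $C_d$ and $\Delta_d$ whenever $M_{cd}>0$. Irreducibility spreads this to all types. A non-constant positive-definite $C^2$ function has negative second derivative at $0$. Hence every fluctuating state satisfies
\begin{equation}
\Delta_c(\tau)=q_c-\tfrac12v_c\tau^p+o(\tau^p)\quad(\tau\downarrow0),\qquad q_c,v_c>0,
\label{eq:start}
\end{equation}
where $p=1$ for a noisy network and $p=2$ for a noiseless one.

For $D=1$ the chaotic state is found from conservation of energy in Eq.~(\ref{eq:ode}) \cite{SCS}. A general $\M$ provides no such energy, so we first check that there is a state to study.

\stm{Theorem 1}{Every noisy network has a fluctuating state. A noiseless network has one if and only if $\Lambda_1>1$. In both cases the state can be chosen so that each $\Delta_c$ is nonincreasing on $[0,\infty)$ and tends to $0$.}

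\prf In a noiseless state $\mathbf q\le\M F(\mathbf q)$, and $F(q;q)<q$ for $q>0$. If $\Lambda_1\le1$, pairing with the left Perron vector gives $\mathbf q=0$.

For existence, consider all $\De$ whose components are even, positive-definite, nonnegative, nonincreasing on $[0,\infty)$, bounded by $K$ and $K$-Lipschitz. This set is convex, and compact for locally uniform convergence. For large $K$ the right side of Eq.~(\ref{eq:mf}) maps it continuously into itself. Here we use that $C_d$ is a covariance function bounded by $1$, and that convolution preserves even unimodal functions. Schauder's theorem gives a state. With noise it is fluctuating, by Eq.~(\ref{eq:ode}).

Next let $0\le\mathbf u\le\mathbf q$ satisfy $\mathbf u=\M F(\mathbf u)$. Call $(\mathbf u,\mathbf q)$ \emph{unstable} if $\M F'(\mathbf u)$ has spectral radius above $1$. If $\mathbf u\neq0$, then $\mathbf u>0$ by irreducibility, and $\M F'(\mathbf u)\mathbf u>\mathbf u$, so the pair is unstable. The pair $(0,0)$ is unstable if $\Lambda_1>1$.

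We claim that an unstable pair has a neighborhood in which $(\De(\tau),\De(0))$ cannot stay for longer than a fixed time $L$, for any fluctuating nonincreasing state and any $\sigma$. The vector $\mathbf P=-\De'\ge0$ solves $\Th\mathbf P''=\mathbf P-\M F'(\De)\mathbf P$. Let $\mathbf u^L>0$ be the left Perron vector of $\M F'(\mathbf u)$. In a small neighborhood, $y=\mathbf u^L\cdot\Th\mathbf P\ge0$ obeys $y''\le-\gamma y$ for some $\gamma>0$. On an interval of length $L>\pi/\sqrt\gamma$, integration against the first Dirichlet sine function forces $y=0$. Then $\mathbf P$ vanishes there, and hence everywhere. This proves the claim.

If $\Lambda_1>1$, let $\sigma\to0$ along a subsequence on which the noisy states converge. The limit is a noiseless state. Were it a constant $\mathbf q$, the pair $(\mathbf q,\mathbf q)$ would be unstable, and the noisy states would violate the claim. Finally, for any fluctuating state in our set, $\mathbf u=\De(\infty)$ solves $\mathbf u=\M F(\mathbf u)$, and the claim gives $\mathbf u=0$. \done

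\paragraph*{One neuron determines the network.}
One ambiguity cannot be avoided, since any cell-type can be split into two identical halves. Call a partition of the types \emph{equitable} if $\theta_c$, $\sigma_c$ and, for each part $Q$, the sum $\sum_{d\in Q}M_{cd}$ depend only on the part containing $c$. This is the balance condition of coupled cell theory \cite{SGP}. These common values define a quotient network with one type for each part. Every state of the quotient lifts to a state of the original network with the same autocorrelations. Our main result is that nothing else is lost.

\stm{Theorem 2}{(a) In any fluctuating state, the partition of the types by equality of $\Delta_c$ is equitable. We call its quotient the reduced network, and denote its matrix by $\overline{\M}$.

(b) Take two networks, with possibly different numbers of types, in fluctuating states $\De$ and $\tilde\De$. Let $\omega$ and $\tilde\omega$ be nonnegative, nonzero weight vectors. Suppose that on some interval $[0,\tau_0)$
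\[
\sum_c\omega_c\Delta_c=\sum_c\tilde\omega_c\tilde\Delta_c\qquad\text{or}\qquad\sum_c\omega_cC_c=\sum_c\tilde\omega_c\tilde C_c .
\]
Then the two reduced networks, and their states, are equal up to relabeling. In the second case, corresponding reduced types also carry equal total weights.}

Taking weights supported on one type shows that one neuron's autocorrelation suffices, even if its overall scale is unknown. Types in the same part of an equitable partition have equal row sums. So if the row sums of $\M$ are distinct, the reduced network is the network itself. In that case the choice $\omega=\alpha$ shows that the network-averaged firing-rate autocorrelation, which needs no cell-type labels, determines every $\alpha_d$ and every $g^2_{cd}$.

The nonlinearity is essential. In a linear noisy network the power spectrum of one type is a rational function of squared frequency with at most $2D$ coefficients. For $D>2$ these cannot determine $D^2$ couplings.

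Theorem 2 follows from a statement about Eq.~(\ref{eq:ode}) near $\tau=0$. A \emph{local solution} is a $C^2$ solution of Eq.~(\ref{eq:ode}) on some $[0,\tau_0)$, noisy or noiseless, that satisfies $|\Delta_c|\le q_c$ and Eq.~(\ref{eq:start}). Here $\M$ may be any real matrix, and positive-definiteness is not required. Write $d\sim e$ if $\Delta_d=\Delta_e$ near $0$.

\stm{Theorem 3}{Suppose a local solution satisfies $\mathbf b\cdot\C+\mathbf a\cdot\De=0$ near $\tau=0$, for constant real vectors $\mathbf a,\mathbf b$. Then $\sum_{d\sim e}b_d=0$ for every $e$. In particular, the firing-rate autocorrelations of pairwise inequivalent types are linearly independent.}

We derive the consequences first and prove Theorem 3 afterwards.

\medskip\noindent\emph{Proof of Theorem 2.} (a) If $c\sim e$, then $\Delta_c''=\Delta_e''$ near $0$, so
\[
\theta_c^{-2}\big(\Delta_c-(\M\C)_c\big)=\theta_e^{-2}\big(\Delta_c-(\M\C)_e\big).
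\]
By Theorem 3, $\theta_c^{-2}M_{cd}-\theta_e^{-2}M_{ed}$ sums to zero as $d$ runs over any class of $\sim$. The terms containing $\C$ therefore cancel, and what remains gives $\theta_c=\theta_e$. So rows $c$ and $e$ have equal sums over each class. The slopes at $0$ give $\sigma_c=\sigma_e$. Thus $\sim$ is equitable.

Now put $m(\tau)=\max_{c\sim e}|\Delta_c-\Delta_e|$. Equitability and $|F'|\le1$ give $|\Delta_c''-\Delta_e''|\le Km$ for $c\sim e$. By Gronwall's inequality $m=0$ for all $\tau$.

(b) The observed function has negative slope at $0^+$ if the network is noisy, and zero slope otherwise. So the two networks are of the same kind, and $(\De,\tilde\De)$ is a local solution for the block-diagonal matrix $\M\oplus\tilde\M$.

In the second case the hypothesis is a relation as in Theorem 3. Its vector $\mathbf b$ is nonzero and of one sign on the first network. In the first case we obtain such a relation by differentiating twice and using Eq.~(\ref{eq:ode}). By Theorem 3, some class of $\sim$ meets both networks.

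By the proof of (a), $\sim$ is equitable for the combined system. Suppose that type $c$ of the first network is equivalent to type $e$ of the second, and that $M_{cd}>0$. Row $c$ has positive sum over the class of $d$, so row $e$ does too. Hence that class meets the second network. By irreducibility, and by the same argument with the networks exchanged, every class meets both networks. Equitability now says that the two quotients are equal. The statement about weights is Theorem 3 itself. \done

\paragraph*{Counting the modes.}
The number of autocorrelation modes is the dimension of the space spanned by the vectors $\De(\tau)$, $\tau\ge0$.

\stm{Theorem 4}{In a fluctuating state of a noiseless network with all $\theta_c=1$, the number of modes is $\mathrm{rank}\,\overline\M$. If the row sums of $\M$ are distinct, then the vectors $\De(\tau)$ span the range of $\M$, and the vectors $\C(\tau)$ span $\R^D$.}

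\prf Removing repeated components does not change the dimension, so we pass to the reduced network. By Eqs.~(\ref{eq:mf}) and (\ref{eq:ode}), $\mathbf a\cdot\De\equiv0$ if and only if $\mathbf a\cdot\overline\M\C\equiv0$. The components of $\C$ are independent by Theorem 3, so this holds if and only if $\mathbf a^{\mathsf T}\overline\M=0$. \done

An invertible $\M$ with distinct row sums therefore has $D$ modes, however close $\Lambda_1$ is to $1$. In the other direction, an $\M$ with constant row sums greater than $1$ has a state with a single mode, lifted from $D=1$, whatever $D^\star$ is.

This is compatible with the simulations in \cite{ASS,ARVS}, because Theorem 4 does not say that the additional modes are large. A small leak out of the $D^\star$-dimensional subspace was observed in \cite{ARVS} and analyzed as a finite-size effect. For invertible $\M$ with distinct row sums and $D^\star<D$, a leak is already present in the mean-field equations.

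\paragraph*{Complex lags.}
We now prove Theorem 3. For tanh, the function $F$ is smooth but not analytic at $u=q$; see \cite{YSK}, where this is linked to the tail of the power spectrum for $D=1$. The two continuations of $F$ past $u=q$ differ by an exponentially small amount, which we compute exactly. We then show that a linear relation survives a first-order perturbation of $F$ in the direction of this jump. The high harmonics of the jump finally isolate each cell-type.

Arguments of complex numbers are taken on the Riemann surface of the logarithm. The margin $\epsilon>0$ is arbitrarily small, and radii of sectors may depend on it.

\stm{Lemma 1}{Fix $q>0$. The function $F(u;q)$ continues analytically to $|\arg(q-u)|<3\pi/2-\epsilon$, for $|q-u|$ small. There it has an asymptotic power series in $q-u$, and each of its derivatives is bounded. For $|\arg(u-q)|<\pi/2-\epsilon$, let $F^\pm$ be the branches with $\arg(q-u)=\arg(u-q)\pm\pi$. Then $F^+-F^-=S=\sum_{k\ge1}S_k$, where}
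\begin{equation}
S_k(u;q)=\frac{-4\pi i}{\sqrt{u^2-q^2}}\sum_{m=0}^{k-1}\exp\left[\frac{\pi^2(2m+1-k)^2}{4(u+q)}-\frac{\pi^2k^2}{4(u-q)}\right].
\label{eq:jump}
\end{equation}

\prf The variables $(X_1+X_2)/2$ and $Y=(X_1-X_2)/2$ are independent, with variances $\beta_1=(q+u)/2$ and $\beta_2=(q-u)/2$. The subtraction formula for tanh reads $\phi(X_1)\phi(X_2)=1-[\phi(X_1)-\phi(X_2)]\coth 2Y$. Therefore
\begin{gather*}
F=1-\frac{4}{\sqrt{2\pi\beta_2}}\int_0^\infty T(Y)\coth(2Y)\,e^{-Y^2/2\beta_2}\,dY,\\
T(Y)=\frac1{\sqrt{2\pi\beta_1}}\int_\R\phi(x)\,e^{-(x-Y)^2/2\beta_1}\,dx .
\end{gather*}
For complex $\beta_1$ near $q$, the function $T$ is analytic in $\beta_1$, odd and entire in $Y$, and uniformly $O(e^{K|Y|^2})$. So $T(Y)\coth2Y$ is even and regular at $0$. Its poles lie at $Y=i\pi k/2$, for integers $k\ne0$.

Rotate the contour to a ray with $|\arg Y|\le\pi/2-\epsilon/4$ and $|\arg\beta_2-2\arg Y|\le\pi/2-\epsilon/2$. For small $|\beta_2|$ the Gaussian factor dominates the growth of $T$, and we obtain the continuation. Taylor expansion of $T(Y)\coth2Y$ in $(Y^2,\beta_2)$, with $\beta_1=q-\beta_2$, gives the asymptotic series. Since $\epsilon$ is arbitrary, Cauchy's estimates give the series of all derivatives.

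For $F^\pm$ use the rays $\arg Y=\pm(\pi/2-\epsilon/4)$. The two values of $\sqrt{\beta_2}$ are opposite. So the substitution $Y\to-Y$ turns the formula for $F^-$ into that for $F^+$, but with the ray $\arg Y=\pi/2+\epsilon/4$. Close the two rays by arcs of radius $\pi(2j+1)/4\to\infty$, on which $\coth2Y$ is bounded. The residue theorem gives
\[
F^+-F^-=-\frac{4\pi}{\sqrt{\pi(u-q)}}\sum_{k\ge1}T(i\pi k/2)\,e^{-\pi^2k^2/(4(u-q))}.
\]
We evaluate $T(i\pi k/2)$ by the usual method for Mordell integrals \cite{Mor}. Shifting the contour from $\R$ to $\R+i\pi k$ turns the integral into $T(-i\pi k/2)=-T(i\pi k/2)$. The shift crosses the poles $i\pi(m+\frac12)$ of $\phi$ with $0\le m<k$. Hence
\[
T(i\pi k/2)=\frac{\pi i}{\sqrt{2\pi\beta_1}}\sum_{m=0}^{k-1}e^{\pi^2(2m+1-k)^2/(8\beta_1)},
\]
and Eq.~(\ref{eq:jump}) follows. \done

Fix a local solution, and put $z=-\tau^p$, with $\arg(-z)=p\arg\tau$.

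\stm{Lemma 2}{The solution continues analytically to $|\arg(-z)|<3\pi/2-\epsilon$, for $|z|$ small. There $\Delta_c$ has an asymptotic series $\hat\Delta_c=q_c+v_cz/2+\cdots\in\R[[z]]$.}

\prf Write $\De=\mathbf q-\tau^p\bm\psi/2$. Eq.~(\ref{eq:ode}) becomes
\[
\theta_c^2\psi_c(\tau)=\sigma_c^2+2\tau^{2-p}\int_0^1(1-r)\,\big[\M F(\De)-\De\big]_c(r\tau)\,dr .
\]
Consider analytic functions $\bm\psi$ on the sector that stay in a small fixed polydisc about $\mathbf v$. For these, $q_c-\Delta_c$ lies in a sector covered by Lemma 1. The equation defines a map whose values are $\mathbf v+O(z)$ and whose Lipschitz constant is $O(|\tau|^2)$. For a small radius it is a contraction. On the real axis its fixed point is the given solution, because $F$ is Lipschitz. If $\bm\psi$ has an expansion to order $z^n$, the equation gives one to order $z^{n+1}$. \done

Let $\De^\pm$ be the branches with $\arg(-z)=\arg z\pm\pi$. Put $w=1/z$ and $s=z^{1/p}$. On both branches $d^2/d\tau^2$ is the same operator $\mathcal D=(-1)^{p-1}\partial_s^2$, and
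\[
(1-\Th\mathcal D)\De^\pm=\M F^\pm(\De^\pm).
\]
As $s\downarrow0$, the two branches have the same limiting value and the same limiting $s$-derivative. We will repeatedly use two elementary facts.

\smallskip
(G) Suppose $\mathbf E$ and $\partial_s\mathbf E$ tend to $0$ as $s\downarrow0$, and $|\partial_s^2\mathbf E|\le K|\mathbf E|+O(e^{-\mu w})$ with $\mu>0$. Then $\mathbf E=O(e^{-\mu w})$. This is Gronwall's inequality, since $e^{-\mu w}$ increases with $s$.

(P) Suppose $f$ is analytic and polynomially bounded in an infinite sector of opening greater than $\pi$, and decays exponentially along an interior ray. Then $f=0$. To see this, divide by a power and map a slightly smaller sector onto the half-plane $\Re\zeta>0$. The result is bounded, and decays faster than any exponential along a ray. The Phragm\'en--Lindel\"of principle, applied on each side of the ray and then in the half-plane, bounds $e^{j\zeta}f$ uniformly in $j>0$.

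\smallskip
Define
\[
A_d=\frac{\pi^2}{2v_d},\qquad A=\min_dA_d .
\]
For large real $w$, both $\Delta_d^\pm$ lie in a disc $|u-q_d-v_d/(2w)|\le Kw^{-2}$. On such a disc the $k$th exponent in Eq.~(\ref{eq:jump}) is $-k^2A_dw+O(k^2)$. So, for fixed $k$ and $n$,
\begin{equation}
\partial_u^nS_k=O\big(w^{2n+1/2}e^{-k^2A_dw}\big),\qquad\sum_{j\ge k}S_j=O\big(w^{1/2}e^{-k^2A_dw}\big).
\label{eq:size}
\end{equation}
In particular, (G) gives
\begin{equation}
\De^+-\De^-=O(e^{-\gamma w})\qquad\text{as }w\to+\infty,\text{ for every }\gamma<A .
\label{eq:close}
\end{equation}

\stm{Lemma 3}{If $\hat\Delta_d=\hat\Delta_e$, then $d\sim e$.}

\prf The function $f=\Delta_d-\Delta_e$ is $O(z^n)$ for every $n$. Apply Cauchy's formula to $f/z^n$ on a small disc $|z|\le r$ slit along the positive axis. By Eq.~(\ref{eq:close}), for $0<x<r/2$ and $n\ge1$,
\[
\frac{|f(-x)|}{x^n}\le Kr^{-n}+K\int_0^\infty e^{-\gamma/z}z^{-n-1}dz=Kr^{-n}+K\gamma^{-n}(n-1)!\,,
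\]
with $K$ independent of $n$. Choosing $n=\lfloor\gamma/x\rfloor$ shows that $f$ is exponentially small as $w\to-\infty$. By Lemma 2 and (P), $f=0$. \done

\paragraph*{Linearizing the jump.}
Passing from one branch to the other replaces $F$ by $F+S$. We will show that the relation in Theorem 3 persists, order by order, for $F+tS$ with any real $t$, and then differentiate at $t=0$. This is an elementary version of \'Ecalle's passage from the Stokes automorphism to alien derivatives \cite{Eca}. We use the idea, but no theorem from that theory.

Let $\Omega^\pm=\{w:-\pi/3<\pm\arg(w-w_0)<3\pi/4\}$, where $w_0>0$ is large and may be increased as needed. These sectors have opening $13\pi/12$, they are invariant under translation to the right, and $\De^\pm$ is analytic on $\Omega^\pm$. Let $\mathcal A^\pm$ be the algebra of analytic functions on $\Omega^\pm$ that have a uniform asymptotic Laurent series in $w^{-1/2}$ at infinity. It is closed under differentiation. By Lemmas 1 and 2 and Eq.~(\ref{eq:jump}),
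\[
\partial_u^nF^\pm(\Delta_d^\pm;q_d)\in\mathcal A^\pm,\qquad\partial_u^nS_k(\Delta_d^\pm;q_d)\in e^{-k^2A_dw}\mathcal A^\pm ,
\]
where these functions are continued from the real axis.

The linearized operator is $\mathcal L^\pm=1-\Th\mathcal D-\M F^{\pm\prime}(\De^\pm)$. For $\lambda>0$ it is a bijection of $(e^{-\lambda w}\mathcal A^\pm)^D$. Injectivity follows from (G). For surjectivity, note that $\partial_s=-p\,w^{1+1/p}\partial_w$ is inverted by
\[
(If)(w)=\frac1p\int_0^\infty(w+x)^{-1-1/p}f(w+x)\,dx .
\]
On $\Omega^\pm$ we have $|w|/\sqrt2\le|w+x|\le|w|(1+x)$. So $I$ preserves $e^{-\lambda w}\mathcal A^\pm$, and it improves a bound $|e^{-\lambda w}w^m|$ by a factor $O(|w|^{-3/2})$. The equation $\mathcal L^\pm\bm\delta=\mathbf f$ follows from
\[
\bm\delta=(-1)^{p-1}\Th^{-1}I^2\big[(1-\M F^{\pm\prime}(\De^\pm))\bm\delta-\mathbf f\big].
\]
Its Neumann series converges for large $w_0$. Each term gains at least $|w|^{-3}$ on the previous one, so the sum has an asymptotic series.

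For $\lambda>0$ define $\mathbf f_\lambda$ by $f_{\lambda,d}=S_k(\Delta_d^+;q_d)$ if $\lambda=k^2A_d$ for an integer $k\ge1$, and $f_{\lambda,d}=0$ otherwise.

\stm{Lemma 4}{Assume the relation in Theorem 3, and let $\bm\delta_\lambda=(\mathcal L^+)^{-1}\M\mathbf f_\lambda$. Then for every $\lambda>0$,}
\begin{equation}
\mathbf b\cdot\mathbf f_\lambda+\big(F^{+\prime}(\De^+)\mathbf b+\mathbf a\big)\cdot\bm\delta_\lambda=0 .
\label{eq:lin}
\end{equation}

\prf Let $\Gamma$ be the set of combinations of the $A_d$ with nonnegative integer coefficients. It has finitely many elements below any bound, and $\mathbf f_\lambda=0$ for $\lambda\notin\Gamma$. Using a formal variable $\zeta$, we construct series $\sum_{\lambda\in\Gamma}\De^\pm_\lambda\zeta^\lambda$ with $\De_0^\pm=\De^\pm$. Define the coefficients $\C_\lambda^\pm$ by the Taylor expansion
\[
\sum_\lambda C^\pm_{\lambda,d}\,\zeta^\lambda=\sum_{n\ge0}\frac1{n!}\,\partial_u^n\Big[F^\pm+t\sum_k\zeta^{k^2A_d}S_k\Big](\Delta_d^\pm;q_d)\;\Big(\sum_{\mu>0}\Delta^\pm_{\mu,d}\,\zeta^\mu\Big)^n ,
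\]
and require $(1-\Th\mathcal D)\De_\lambda^\pm=\M\C_\lambda^\pm$. For $\lambda>0$ we have $\C_\lambda^\pm=F^{\pm\prime}(\De^\pm)\De_\lambda^\pm+\mathbf R_\lambda^\pm$, where $\mathbf R_\lambda^\pm$ involves only the $\De_\mu^\pm$ with $\mu<\lambda$. So we can set $\De_\lambda^\pm=(\mathcal L^\pm)^{-1}\M\mathbf R_\lambda^\pm$ recursively.

For $\lambda>0$, both $\De_\lambda^\pm(t)$ and $\C_\lambda^\pm(t)$ are polynomials in $t$ without constant term. Their coefficients have components in $e^{-\lambda w}\mathcal A^\pm$. The coefficients of $t^1$ in $\De_\lambda^+$ and $\C_\lambda^+$ are $\bm\delta_\lambda$ and $\mathbf f_\lambda+F^{+\prime}(\De^+)\bm\delta_\lambda$.

We compare the two constructions in two ways, for fixed $t$ and real $w\to+\infty$.

\emph{At equal $t$.} For every $\gamma<A$,
\begin{equation}
\De_\lambda^+(t)-\De_\lambda^-(t)=O(e^{-(\lambda+\gamma)w}),\qquad\C_\lambda^+(t)-\C_\lambda^-(t)=O(e^{-(\lambda+\gamma)w}).
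\label{eq:same}
\end{equation}
For $\lambda=0$ this follows from Eqs.~(\ref{eq:size}) and (\ref{eq:close}). The same two equations show that changing the branch changes $\partial_u^nF^\pm(\Delta_d^\pm)$ by $O(e^{-\gamma w})$, and $\partial_u^nS_k(\Delta_d^\pm)$ by $O(e^{-(k^2A_d+\gamma)w})$. Here derivatives of $S$ are bounded by Cauchy's estimates, and powers of $w$ are absorbed because $\gamma<A$ is arbitrary. By induction on $\lambda$, $\mathbf R_\lambda^+-\mathbf R_\lambda^-=O(e^{-(\lambda+\gamma)w})$. So $\mathcal L^+(\De_\lambda^+-\De_\lambda^-)$ has this order, and (G) gives Eq.~(\ref{eq:same}).

\emph{At $t$ and $t+1$.} Let $\lambda\in\Gamma$, and let $\lambda'$ lie strictly between $\lambda$ and the next element of $\Gamma$. Then
\begin{equation}
\sum_{\mu\le\lambda}\big[\De_\mu^+(t)-\De_\mu^-(t+1)\big]=O(e^{-\lambda'w}),\qquad\sum_{\mu\le\lambda}\big[\C_\mu^+(t)-\C_\mu^-(t+1)\big]=O(e^{-\lambda'w}).
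\label{eq:shift}
\end{equation}
To prove this, put
\[
\mathcal G=F^++tS=F^-+(t+1)S,\qquad\mathbf Y^+=\sum_{\mu\le\lambda}\De_\mu^+(t),\qquad\mathbf Y^-=\sum_{\mu\le\lambda}\De_\mu^-(t+1).
\]
The vectors $\mathbf Y^\pm-\De^\pm$ are exponentially small. Expand $\mathcal G(\mathbf Y^\pm)$ about $\De^\pm$ to high order, using the expression for $\mathcal G$ that contains $F^\pm$. By Eq.~(\ref{eq:size}),
\[
\mathcal G(\mathbf Y^+)=\sum_{\mu\le\lambda}\C_\mu^+(t)+O(e^{-\lambda'w}),\qquad\mathcal G(\mathbf Y^-)=\sum_{\mu\le\lambda}\C_\mu^-(t+1)+O(e^{-\lambda'w}).
\]
Hence both $\mathbf Y^\pm$ solve $(1-\Th\mathcal D)\mathbf Y=\M\mathcal G(\mathbf Y)+O(e^{-\lambda'w})$, with the same data at $s=0$. The function $\mathcal G$ is uniformly Lipschitz on the discs used in Eq.~(\ref{eq:size}). So (G) gives Eq.~(\ref{eq:shift}).

Now put
\[
Z_\lambda^\pm(t)=e^{\lambda w}\big(\mathbf b\cdot\C_\lambda^\pm(t)+\mathbf a\cdot\De_\lambda^\pm(t)\big)\in\mathcal A^\pm .
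\]
We claim that $Z_\lambda^\pm(t)=0$ for all $\lambda\in\Gamma$ and all $t$. For $\lambda=0$ this is the analytic continuation of the assumed relation. Suppose it holds below $\lambda$. By Eq.~(\ref{eq:shift}), $Z_\lambda^+(t)-Z_\lambda^-(t+1)$ is exponentially small on the real axis. By Eq.~(\ref{eq:same}), so is $Z_\lambda^\pm(t+1)-Z_\lambda^\pm(t)$, for each sign. By (P), this last difference vanishes identically. Thus $Z_\lambda^\pm$ is a periodic polynomial in $t$ that vanishes at $t=0$, so it is zero. The coefficient of $t^1$ in $Z_\lambda^+$ gives Eq.~(\ref{eq:lin}). \done

\paragraph*{Separating the cell-types.}
The first term of Eq.~(\ref{eq:lin}) is the jump that each cell-type generates itself. The second is what it inherits through the network. For large $\lambda$ the inherited part is damped, relative to its source, by a factor $\lambda^{-2}$. The sources differ exponentially in size, however, so they must be removed one scale at a time.

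\medskip\noindent\emph{Proof of Theorem 3.} Put $\bar b_e=\sum_{d\sim e}b_d$, and suppose that $\bar b_{e_0}\ne0$.

\emph{Step 1: a sequence of exponents.} Let $E$ be the set of types $e$ for which $\sqrt{A_e/A_{e_0}}$ is rational. Choose $\lambda_0>0$ so that $k_e=\sqrt{\lambda_0/A_e}$ is an integer for all $e\in E$. We use Eq.~(\ref{eq:lin}) with $\lambda=\ell^2\lambda_0$, $\ell=1,2,\dots$, and replace all functions by their asymptotic series. Only types in $E$ contribute to $\mathbf f_\lambda$, and they do so with $k=\ell k_e$.

Group the types in $E$ into \emph{families} that have the same normalized series $\rho=\hat\Delta_e/q_e$, and label each family by its $\rho$. By Lemma 3, two members of a family are equivalent exactly when their values of $q_e$ agree. The number
\[
n_\rho=\pi k_e/\sqrt{q_e}=\sqrt{2\lambda_0v_e/q_e}
\]
depends only on the family. Let $P_e=\{\pi(m+\frac12)/\sqrt{q_e}:m=0,1,\dots\}$, and let $P_\rho$ be the union of the $P_e$ over the family. With $n=\ell n_\rho$, Eq.~(\ref{eq:jump}) becomes
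\begin{equation}
f_{\lambda,e}=-\frac{4\pi i}{q_e}\sum_{y\in P_e,\ y<n}e^{\Psi_{\rho,y}},\qquad\Psi_{\rho,y}=-\frac{n^2}{2(\rho^2-1)}-\frac{y(n-y)}{\rho+1}-\frac12\log(\rho^2-1).
\label{eq:phase}
\end{equation}
For $0<y<n$, we have $y\in P_e$ if and only if $n-y\in P_e$.

\emph{Step 2: the inherited part.} Put $\kappa=y(n-y)/n^2\in(0,\frac14]$. Let $\mathcal S=\R[\kappa,\ell^{-2}][[z]]$ be the ring of power series in $z$ whose coefficients are polynomials in $\kappa$ and $\ell^{-2}$. The pole of $\Psi=\Psi_{\rho,y}$ is $-\lambda/z$, and $\partial_s=p\,s^{-p-1}z^2\partial_z$. Hence $\partial_s\Psi=p\,\ell^2s^{-p-1}(\lambda_0+zH)$ with $H\in\mathcal S$. Conjugation by $e^\Psi$ replaces $\partial_s$ by $\partial_s+\partial_s\Psi$, so
\[
\ell^{-4}s^{2p+2}\,e^{-\Psi}\mathcal L^+e^{\Psi}=(-1)^pp^2\lambda_0^2\,\Th+\mathcal N .
\]
Here $s^{2p+2}$ is $z^4$ or $z^3$, and $\mathcal N$ is an operator on $\mathcal S^D$ that raises the order in $z$. The right side is therefore invertible on $\mathcal S^D$.

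It follows that the formal response to $e^\Psi$ times column $e$ of $\M$ lies in $\ell^{-4}e^\Psi\mathcal S^D$. Formal solutions are unique, because the leading term of the operator is invertible. So the series of $\bm\delta_\lambda$ is the corresponding linear combination of these responses. Eq.~(\ref{eq:lin}) takes the form
\begin{equation}
\sum_\rho\ \sum_{y\in P_\rho,\ y<\ell n_\rho}e^{\Psi_{\rho,y}}B_{\rho,y}=0,\qquad B_{\rho,y}=\sum_{e\text{ in family }\rho:\ y\in P_e}\frac{b_e+\ell^{-4}h_e}{q_e},
\label{eq:sum}
\end{equation}
where each $h_e$ is a fixed element of $\mathcal S$.

The amplitudes $B_{\rho,y}$ have three properties that we need. Each of their $z$-coefficients is bounded, uniformly in $\ell$ and in $y<n$. For given $\ell$ they are unchanged under $y\to n-y$, as is $\Psi_{\rho,y}$. Finally, for fixed $y$ the quantity $\kappa$ is a polynomial in $1/\ell$, so $B_{\rho,y}$ is an element of $\R[1/\ell][[z]]$.

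At least one of these elements is nonzero. In the family of $e_0$, choose $e$ with $\bar b_e\ne0$ and with $q_e$ as large as possible. Take $y=\pi/(2\sqrt{q_e})$. This point lies in $P_d$ only if $q_d\ge q_e$. So the coefficient of $\ell^0$ in $B_{\rho,y}$ is $\bar b_e/q_e\ne0$.

\emph{Step 3: the largest surviving terms.} Discard every family for which all the elements $B_{\rho,y}$ are zero, since it contributes nothing to Eq.~(\ref{eq:sum}). For each remaining family, let $y_\rho$ be the smallest $y$ in the discrete set $P_\rho$ with $B_{\rho,y}\neq0$. By the symmetry, only terms with $y_\rho\le y\le n-y_\rho$ survive. From Eq.~(\ref{eq:phase}),
\[
z^{1/2}e^{\lambda/z}e^{\Psi_{\rho,y}}=e^{\ell^2u_\rho-y(n-y)/2}\;W_\rho\,\exp\big[\ell^2U_\rho+y(n-y)V_\rho\big],
\]
where $u_\rho\in\R$, $U_\rho,V_\rho\in z\R[[z]]$ and the invertible series $W_\rho$ are defined by
\[
u_\rho+U_\rho=\frac{\lambda_0}{z}-\frac{n_\rho^2}{2(\rho^2-1)},\qquad V_\rho=\frac12-\frac1{\rho+1},\qquad W_\rho=\Big(\frac{z}{\rho^2-1}\Big)^{1/2}.
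\]
Multiply Eq.~(\ref{eq:sum}) by $z^{1/2}e^{\lambda/z}$ and look at a fixed power of $z$. There are $O(\ell)$ terms. Each is bounded by $e^{\ell^2u_\rho-y(n-y)/2}$ times a fixed polynomial in $\ell$.

Within a family, the exponential factor is largest at $y=y_\rho$ and $y=n-y_\rho$. At every other surviving $y$ it is smaller by a factor exponential in $\ell$, because $\min(y,n-y)$ is then at least the next point of $P_\rho$.

Let $u$ be the largest $u_\rho$. Let $\nu>0$ be the smallest value of $n_\rho y_\rho$ among the families with $u_\rho=u$, and let $\mathcal T$ be the set of families that attain both. Divide by $2e^{\ell^2u-\ell\nu/2}$. We find that each $z$-coefficient of
\begin{equation}
\sum_{\rho\in\mathcal T}e^{Q_\rho}B_\rho,\qquad Q_\rho=\ell^2U_\rho+\ell\nu V_\rho,\qquad B_\rho=W_\rho\,e^{y_\rho^2(1/2-V_\rho)}B_{\rho,y_\rho},
\label{eq:top}
\end{equation}
is exponentially small as $\ell\to\infty$. Each such coefficient is a Laurent polynomial in $\ell$, so it is zero. Thus the sum in Eq.~(\ref{eq:top}) vanishes identically, with $\ell$ an indeterminate, although every $B_\rho$ is nonzero.

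\emph{Step 4: elimination.} Consider the ring of series in $z$ whose coefficients are Laurent polynomials in $\ell$, with degrees bounded above. Let $\deg$ denote the highest power of $\ell$ that occurs. Degrees add under multiplication, and $\partial_z$ does not raise them.

The series $V_\rho$ determines $\rho$ and has no constant term. Hence $\deg\partial_z(Q_\rho-Q_{\rho_1})\ge1$ for $\rho\ne\rho_1$. Fix $\rho_1\in\mathcal T$, and apply $B_{\rho_1}\partial_z-B_{\rho_1}\partial_zQ_{\rho_1}-\partial_zB_{\rho_1}$ to the vanishing sum. This removes the term $\rho_1$, and replaces every other $B_\rho$ by
\[
B_{\rho_1}B_\rho\,\partial_z(Q_\rho-Q_{\rho_1})+B_{\rho_1}\partial_zB_\rho-B_\rho\,\partial_zB_{\rho_1}.
\]
The first summand has strictly higher degree than the other two, so the new amplitude is nonzero. Repeating this, we arrive at a single term $e^QB=0$ with $B\ne0$. This contradiction proves Theorem 3. \done

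\paragraph*{Finite precision.}
The proof relies on exponentially small terms, so one might expect that exponentially accurate data are needed. For a fixed network, polynomial accuracy is enough. We state this for the model of \cite{ASS}.

\stm{Theorem 5}{Consider noiseless networks with $D$ types and all $\theta_c=1$. Let $\M$ have positive entries and distinct row sums, and let $\De$ be a fluctuating state. For any $b>1$ and $\tau_0>0$ there are $K,\eta>0$ with the following property. For every $\tilde\M$ with entries in $[1/b,b]$ and every state $\tilde\De$ of it, after a suitable relabeling,}
\[
\|\tilde\M-\M\|\le K\sup_{0\le\tau\le\tau_0}|\tilde\Delta_1(\tau)-\Delta_1(\tau)|^\eta .
\]

\prf By Eqs.~(\ref{eq:mf}) and (\ref{eq:ode}), each derivative of $\tilde\De$ is bounded uniformly over these states. So the pairs $(\tilde\M,\tilde\De)$ form a compact set for locally uniform convergence. By Theorem 2, the supremum vanishes only at relabelings of $(\M,\De)$ that fix type $1$. It therefore suffices to treat $(\tilde\M,\tilde{\mathbf q})$ in a small closed box about $(\M,\mathbf q)$.

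Every point of this box defines a local solution with a positive matrix, because the condition $v_c>0$ is open. The derivatives $\tilde\Delta_1^{(n)}(0)$ are polynomials in $\tilde\M$, $\tilde{\mathbf q}$ and the Gaussian averages $\partial_u^kF(\tilde q_d;\tilde q_d)$. So they are real-analytic on the box.

The proof of Theorem 2(b) applies to local solutions with positive matrices. Together with Lemma 3, it shows that the functions $\tilde\Delta_1^{(n)}(0)-\Delta_1^{(n)}(0)$ have no common zero in a small box other than its center. The ring of real-analytic functions on a compact box is Noetherian \cite{Fri}. So the same is true of those with $n\le n_0$, for some $n_0$.

\L ojasiewicz's inequality \cite{BM} states that, on a compact set, the modulus of a real-analytic function is at least a constant times a power of the distance to its zero set. Apply it to the sum of the squares of these finitely many functions. This bounds $\|\tilde\M-\M\|$ by a constant times a positive power of $\max_{n\le n_0}|\tilde\Delta_1^{(n)}(0)-\Delta_1^{(n)}(0)|$. The derivatives of order $n_0+1$ are uniformly bounded, so interpolation bounds this maximum by a constant times a positive power of the supremum. \done

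\paragraph*{Applications.}
The neurogenesis model of \cite{ASS} has a small population of young, hyper-excitable neurons (type 1) among mature ones (type 2). Its variance matrix is
\[
\M=\begin{pmatrix}\alpha_1\gamma^2&\alpha_2\gamma^2\\ \alpha_1\gamma^2&\alpha_2g_{22}^2\end{pmatrix},\qquad0<g_{22}<\gamma .
\]
The row sums are distinct and the determinant is negative. So $D^\star=1$ whenever $\Lambda_1>1$. Nevertheless, by Theorem 4 every fluctuating state has two modes: the autocorrelations of young and mature neurons are never proportional.

By Theorem 2, the autocorrelation of a mature neuron cannot be produced by any network with one cell-type, whatever its gain, time constant and noise. It also determines $\M$. The larger row sum is $\gamma^2$, and then $\alpha_1=M_{11}/\gamma^2$. Thus the existence, the size and the excitability of the young population are all encoded in the activity of a neuron outside it.

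Our results have several limits. They concern stationary solutions of the mean-field equations. We have not shown that a finite network relaxes to such a solution, or that the solution is unique; Theorems 2 and 4 apply to whichever fluctuating state occurs. The constants in Theorem 5 are not explicit and may deteriorate quickly with $D$. Finally, the proof uses the poles of tanh and the zero mean of the weights. It remains open whether the same identification holds for other transfer functions, or for networks that obey Dale's law.

\end{document}
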